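\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[itemize]{itemsep=0.0cm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\HH{\mathcal{H}}
\def\GG{\mathcal{G}}
\def\M{\mathcal{M}}
\def\St{\mathcal{S}}
\def\one{\mathbf{1}}
\def\tr{\top}
\def\eps{\varepsilon}

\begin{document}

\title{On Stability and Convergence of Temporal-Differences Algorithms\\ with Arbitrary History-Dependent $\lambda$}
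\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study temporal-difference (TD) and gradient-based TD (GTD) learning with linear function approximation when the $\lambda$-parameters and the behavior policy are chosen online by an arbitrary rule. The rule may use the entire past, including the iterates. The eligibility traces may be unbounded, the state-trace process need not be Markov or ergodic, and the iterates are not projected.

There are three main results. (i)~Each run determines a compact convex set of projected Bellman equations, and the algorithms follow a differential inclusion over this set. If these equations are nonsingular, the two-time-scale GTD iterates almost surely obey, in the limit, the same error bound as the solutions of the equations. They converge if the equations share a solution. (ii)~For a finite Markov decision process, we identify all the equations that rules can produce. GTD is stable for every rule and reward function if and only if none of them is singular. Otherwise, every consistent algorithm can be made unbounded. (iii)~We determine how freely $\lambda$ can be adapted when nothing is known about the features. On-policy TD and GTD with discount factor $\gamma$ are stable under all rules with values in $[\lambda_-,\lambda_+]$ if
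$$\arccos(\gamma\lambda_-)-\arccos(\gamma\lambda_+)<2\arccos\gamma,$$
and they can be unbounded if the inequality is reversed. For unrestricted $\lambda$, the critical discount factor is $\sqrt3/2$. The same condition applies off-policy, with $\gamma^2$ replaced by a bound on the second moment of the discounted importance sampling ratio.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider TD methods for policy evaluation with linear function approximation. The $\lambda$-parameters of these methods decide which Bellman equation is solved and how large the eligibility traces become, so there is good reason to adjust them during learning. Existing proposals let $\lambda$ depend on the importance sampling ratios \cite{DWAM23,MSHB16}, on the current trace \cite{YMS18}, or on quantities that are themselves being learned \cite{WhW16,XHS18}. The behavior policy of a learning agent usually changes as well.

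The convergence theory of these methods, by contrast, rests on the ergodicity of the joint process of states and traces. Yu~\cite{Yu17} analyzed the GTD algorithms of \cite{Mae11,Sut09} for state-dependent $\lambda$, and for a class of history-dependent $\lambda$ designed so that this process has a unique invariant probability measure. The closing section of \cite{Yu17} asks how the algorithms behave under more flexible history-dependent choices, and suggests differential inclusions as the tool. We answer this question for arbitrary choices of $\lambda$, and we let the behavior policy change too. Our results are the following:
\begin{itemize}
\item \emph{An error bound for each run} (Theorem~\ref{thm-main}). Local time averages of the data define a compact convex set $\K$ of projected Bellman equations. Let $\sigma$ be the smallest singular value over these equations, and $\eps(\bar\theta)$ their largest residual at a point $\bar\theta$. The solution of each equation lies within $\eps(\bar\theta)/\sigma$ of $\bar\theta$. We prove that the unconstrained two-time-scale GTD iterates satisfy $\limsup_n\|\theta_n-\bar\theta\|\le\eps(\bar\theta)/\sigma$ almost surely. Thus switching among the equations, at any speed, adds nothing to the bound. The environment need not be finite or Markov.
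\item \emph{An exact stability criterion} (Theorems~\ref{thm-attain} and~\ref{thm-iff}). In a finite Markov decision process (MDP), $\K$ always lies in a deterministic set $\K^*$, which is generated by simple finite-memory rules and corresponds to generalized Bellman operators. If $\K^*$ has no singular member, GTD is stable under every rule, and it converges to the true value function whenever that function is representable. If $\K^*$ has a singular member, no consistent algorithm is stable under every rule. Ordinary TD does not share this optimality: it can diverge although every one of its possible mean ODEs is stable (Example~\ref{ex-td}).
\item \emph{The safe range of $\lambda$} (Theorem~\ref{thm-range}). The stability of on-policy TD($\lambda$) for constant $\lambda$ \cite{TsV97} extends to arbitrary adaptation within an interval, up to the sharp boundary given in the abstract. For $\gamma=0.99$, any rule with values in $[0.93,1]$ is safe, and so is any rule with values in $[0,0.28]$. A rule with values in $[0.9,1]$ can make TD and GTD unbounded, even on-policy and with one feature.
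\end{itemize}
Square-summable stepsizes are allowed when the traces have bounded second moments. In general the stepsizes must be $p$-th power summable, for a $p>1$ that can be chosen independently of the rule.

The closest work since \cite{Yu17} removes its projections. Liu et al.~\cite{LCZ25} do this for single-time-scale GTD($\lambda$), and Mahadevan et al.~\cite{MCLZ26} for two-time-scale TDC with traces. In both works the state-trace process is a Markov chain that the iterates do not influence. The theory of controlled Markov noise \cite{Bor06,KaB18} permits such influence and leads to differential inclusions. However, it assumes bounded iterates and continuous transition kernels, and its two-time-scale version requires the fast iterates to track a single equilibrium. None of this can be assumed under an arbitrary rule. It is also known that on-policy TD can diverge with state-dependent $\lambda$ \cite{GRS17}, and that nearly singular off-policy equations can have arbitrarily poor solutions \cite{AJS23,Kol11}. To our knowledge, neither the exact criterion nor the boundary of the safe range was known.

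Our proofs borrow several ideas. We use pathwise averaging in the manner of Kushner and Clark \cite{KuC78}, and rescaling of the iterates in the manner of Borkar and Meyn \cite{BoM00} and \cite{LCZ25}. The single-time-scale GTD dynamics have the skew-symmetric form studied in adaptive control by Morgan and Narendra \cite{MoN77}, and our argument for that case is a simple instance of theirs. The safe range is found with a storage function in the sense of Willems \cite{Wil72}.

The paper is organized as follows. Section~\ref{sec-prel} describes the algorithms and derives averaging properties of the traces. Sections~\ref{sec-I}--\ref{sec-III} prove the three results in the order above, and Section~\ref{sec-disc} discusses what remains open.

\section{Preliminaries}\label{sec-prel}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|u\|_C^2=u^\tr Cu$. The norm of a tuple is the sum of the norms of its components.

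\subsection{Problem Setup and Algorithms}

Let $\{\F_n\}$ be a filtration, and write $\E_n$ for conditional expectation given $\F_n$. At time $n$ the learner sees a feature vector $\phi_n\in\R^d$ and a discount factor $\gamma_n\in[0,1]$, and it chooses $\lambda_n\in[0,1]$. These variables are $\F_n$-measurable. The next transition reveals an importance sampling ratio $\rho_n\ge0$ and a reward $R_{n+1}$, both $\F_{n+1}$-measurable. Let $w_{n,j}=\prod_{i=n}^{n+j-1}\gamma_{i+1}\rho_i$.

\begin{cond}[Condition on the data]\label{cond-data}
There are constants $K_0,\bar\rho<\infty$ and $\bar\gamma\in(0,1)$ such that for all $n,j\ge0$, almost surely,
$$\|\phi_n\|\le K_0,\qquad \rho_n\le\bar\rho,\qquad \E_n[\rho_n]=1,\qquad \E_n[R_{n+1}^2]\le K_0,\qquad \E_n[w_{n,j}]\le K_0\bar\gamma^{\,j}.$$
\end{cond}

This condition is in force throughout the paper, and it says nothing about $\lambda_n$. Its last part follows from $\E_n[\rho_n]=1$ if $\gamma_n\le\bar\gamma$. The traces are given by $e_0=\phi_0$ and
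$$e_n=\lambda_n\gamma_n\rho_{n-1}e_{n-1}+\phi_n .$$
Define $G_n=(A_n,b_n,C_n)$ and $D_n$ by
\begin{align*}
A_n&=\rho_ne_n(\gamma_{n+1}\phi_{n+1}-\phi_n)^\tr, & b_n&=\rho_ne_nR_{n+1},\\
C_n&=\phi_n\phi_n^\tr, & D_n&=\rho_n(1-\lambda_{n+1})\gamma_{n+1}e_n\phi_{n+1}^\tr .
\end{align*}
The TD algorithm is $\theta_{n+1}=\theta_n+\beta_n(A_n\theta_n+b_n)$. Both GTD algorithms compute
$$x_{n+1}=x_n+\beta_n(A_n\theta_n+b_n-C_nx_n),$$
and they differ in the $\theta$-iteration:
\begin{align*}
\text{GTDa:}\quad \theta_{n+1}&=\theta_n-\alpha_nA_n^\tr x_n, &
\text{GTDb:}\quad \theta_{n+1}&=\theta_n+\alpha_n(A_n\theta_n+b_n-D_n^\tr x_n).
\end{align*}
The names are those of \cite{Yu17}. The algorithms are also known as GTD2($\lambda$) and TDC($\lambda$).

\begin{assumption}[Stepsizes]\label{as-step}
The stepsizes are deterministic and positive, $\{\beta_n\}$ is nonincreasing, and $\sum_n\alpha_n=\sum_n\beta_n=\infty$. For some $p\in(1,2]$,
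$$\textstyle\sum_n\beta_n^p<\infty,\qquad \sup_n\E\|e_n\|^p<\infty .$$
The ratio $\eta_n=\alpha_n/\beta_n$ is a constant $\eta$ for single-time-scale GTDa. For the two-time-scale algorithms, $\eta_n\to0$ and $\eta_{n+1}/\eta_n=1+o(\beta_n)$.
\end{assumption}

\begin{rem}[About the exponent $p$]\label{rem-p}
If the traces are bounded, we can take $p=2$. In general, $\|e_n\|\le K_0\sum_{j\le n}w_{n-j,j}$ and $\E[w_{n,j}^p]\le K_0(\bar\gamma\bar\rho^{\,p-1})^j$. By Minkowski's inequality, the moment bound therefore holds for \emph{every} choice of $\{\lambda_n\}$ once $\bar\gamma\bar\rho^{\,p-1}<1$. The stepsizes $\beta_n=(n+1)^{-c_1}$ and $\alpha_n=(n+1)^{-c_2}$ with $1/p<c_1<c_2\le1$ are then admissible for the two-time-scale algorithms.
\end{rem}

\subsection{The Limit Set of a Run}

Let $t_n=\sum_{i<n}\beta_i$. For a sequence $\{X_n\}$, write $X_{[t]}=X_n$ when $t_n\le t<t_{n+1}$. Its \emph{window averages} are
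$$\langle X\rangle_{t,h}=\frac1h\int_t^{t+h}X_{[s]}\,ds,\qquad h>0 .$$
For each fixed $h$, take the limit points of $\langle G\rangle_{t,h}$ as $t\to\infty$. The \emph{limit set} $\K$ is the closed convex hull of all these points, over all $h>0$. It depends on the sample path, which we call a run.

Each $(A,b,C)\in\K$ stands for the equation $A\theta+b=0$. We call $\K$ \emph{regular} if $A$ and $C$ are nonsingular for all its members. When the matrices $C$ are nonsingular, we define
\begin{equation}\label{eq-sig}
\sigma=\min_{(A,b,C)\in\K}\ \min_{\|u\|=1}\|Au\|_{C^{-1}},\qquad \eps(\theta)=\max_{(A,b,C)\in\K}\|A\theta+b\|_{C^{-1}} .
\end{equation}
If $\K$ is a single point, $\frac12\eps(\theta)^2$ is the usual projected-Bellman-error objective of GTD.

\subsection{Averaging Properties of the Traces}

We call $\{X_n\}$ \emph{negligible} if $\sum_n\beta_nX_n$ converges. Its window averages then tend to zero for every $h$. We call it \emph{tame} if, for some $L<\infty$, $\limsup_{t\to\infty}\langle\|X\|\rangle_{t,h}\le L$ for every $h>0$. Assumption~\ref{as-step} is in force in the next three lemmas.

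\begin{lem}\label{lem-negl}
Let $X_n$ be $\F_{n+1}$-measurable with $\sup_n\E\|X_n\|^p<\infty$. For each $j\ge0$, the sequences $X_n-X_{n+j}$ and $X_n-\E_n[X_{n+j}]$ are almost surely negligible.
\end{lem}

\begin{proof}
Summation by parts gives
$$\textstyle\sum_{n=0}^m\beta_n(X_n-X_{n+1})=\beta_0X_0-\beta_mX_{m+1}-\sum_{n=1}^m(\beta_{n-1}-\beta_n)X_n .$$
Since $\sum_m\E\|\beta_mX_{m+1}\|^p<\infty$, the middle term tends to zero a.s. The last series converges absolutely a.s., because $\sum_n(\beta_{n-1}-\beta_n)\E\|X_n\|<\infty$. Applying this to the shifted sequences proves the first claim.

Next, $X_{n+j}-\E_n[X_{n+j}]=\sum_{l=0}^j(\E_{n+l+1}-\E_{n+l})[X_{n+j}]$. For each $l$, the summands form a martingale difference sequence in $n$ with bounded $p$-th moments. For $p\in[1,2]$, a series of martingale differences with summable $p$-th absolute moments converges a.s.\ \cite[Theorem 2.17]{HaH80}. This proves the second claim.
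\end{proof}

\begin{lem}\label{lem-tame}
Almost surely:
\begin{itemize}
\item[\rm(i)] $\{e_n\}$, $\{G_n\}$ and $\{D_n\}$ are tame. In particular, $\K$ is nonempty and compact.
\item[\rm(ii)] $\{D_n-A_n-C_n\}$ is negligible.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Condition~\ref{cond-data}, $\E_n\|e_{n+j}\|\le K_0\bar\gamma^{\,j}\|e_n\|+K_1$, where $K_1=K_0^2/(1-\bar\gamma)$. Choose $j$ with $K_0\bar\gamma^{\,j}\le\frac12$. Then
$$\|e_n\|\le2K_1+2\big(\|e_n\|-\E_n\|e_{n+j}\|\big),$$
and the last term is negligible by Lemma~\ref{lem-negl}. So $\{e_n\}$ is tame. The variables $\|G_n\|+\|D_n\|$ have bounded $p$-th moments, and their conditional means given $\F_n$ are at most a constant times $1+\|e_n\|$. Lemma~\ref{lem-negl} with $j=0$ shows that they are tame.

(ii) Since $\lambda_{n+1}\gamma_{n+1}\rho_ne_n=e_{n+1}-\phi_{n+1}$, we have
$$D_n-A_n-C_n=(\rho_n-1)e_n\phi_n^\tr+(e_n\phi_n^\tr-e_{n+1}\phi_{n+1}^\tr)+(C_{n+1}-C_n).$$
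The first term has conditional mean zero. All three terms are negligible by Lemma~\ref{lem-negl}.
\end{proof}

The next lemma takes the place of ergodicity. It reduces questions about $\K$ to finite-horizon questions. For $i\ge n$, let $e_i^{[n]}$ be the trace restarted at time $n$: it equals $\phi_n$ at $i=n$, and it follows the same recursion with the same $\lambda$'s afterwards. Let $G_i^{[n]}$ be $G_i$ with $e_i^{[n]}$ in place of $e_i$.

\begin{lem}\label{lem-block}
Let $\ell$ be a linear functional and $h_1,h_2,\ldots$ constants such that, for all $n$ and $N$,
$$\textstyle\E_n\big[\sum_{i=n}^{n+N-1}\ell(G_i^{[n]})\big]\le Nh_N\quad\text{a.s.}$$
Then almost surely $\ell\le\liminf_Nh_N$ on $\K$.
\end{lem}

\begin{proof}
We have $\|e_i-e_i^{[n]}\|\le w_{n,i-n}\|e_n-\phi_n\|$. Hence $\sum_{i\ge n}\E_n|\ell(G_i)-\ell(G_i^{[n]})|\le K(1+\|e_n\|)$ for a constant $K$, and
$$\frac1N\sum_{j=0}^{N-1}\E_n[\ell(G_{n+j})]\le h_N+\frac KN(1+\|e_n\|).$$
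By Lemma~\ref{lem-negl}, the left side differs from $\ell(G_n)$ by a negligible sequence. Since $\{e_n\}$ is tame, $\ell\le h_N+K(1+L)/N$ on $\K$. Now let $N\to\infty$.
\end{proof}

\section{Convergence Analyses I: An Error Bound for Each Run}\label{sec-I}

This section has two results:
\begin{itemize}
\item the limiting dynamics of the algorithms: Proposition~\ref{prop-limit};
\item stability, error bounds and convergence: Theorem~\ref{thm-main}.
\end{itemize}
We fix a run on which the conclusions of Lemma~\ref{lem-tame} hold. All arguments in this section are deterministic. Given $T>0$, let $n'$ denote the first index with $t_{n'}\ge t_n+T$.

\subsection{Associated Differential Inclusions}

\begin{lem}\label{lem-linear}
Let $\{M_n\}$ and $\{N_n\}$ be tame sequences of matrices, and let $n_j\to\infty$. Put $M^j(t)=M_{[t_{n_j}+t]}$, and define $N^j$ likewise.
\begin{itemize}
\item[\rm(i)] Along a subsequence, there are bounded measurable functions $M(\cdot)$, $N(\cdot)$ such that $\int_0^tM^j\to\int_0^tM$ and $\int_0^tN^j\to\int_0^tN$ for all $t\ge0$.
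\item[\rm(ii)] Along that subsequence, suppose $y^j_{i+1}=y^j_i+\beta_iM_iy^j_i$ for $i\ge n_j$, and $y^j_{n_j}\to y(0)$. Then $y^j(t):=y^j_{[t_{n_j}+t]}$ converges uniformly on compact intervals to the solution of $\dot y=M(t)y$. Moreover, $\sum_{n_j\le i<n_j'}\beta_iN_iy_i^j\to\int_0^TN(t)y(t)\,dt$.
\end{itemize}
\end{lem}

\begin{proof}
Tameness gives $\limsup_j\sup_{t\ge0}\int_t^{t+h}\|M^j\|\le Lh$ for every $h$, and the same holds for $N^j$. By the Arzel\`a--Ascoli argument, the indefinite integrals converge along a subsequence to Lipschitz functions. Their derivatives are the functions in (i).

For (ii), we have $\|y^j(t)\|\le\|y^j(0)\|\exp\int_0^t\|M^j\|$. Since also $\beta_n\to0$, the functions $y^j$ are bounded and asymptotically equicontinuous on compact intervals. Let $y$ be the locally uniform limit of a subsequence. For a step function $\hat y$, (i) gives $\int_0^tN^j\hat y\to\int_0^tN\hat y$. Also,
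$$\textstyle\limsup_j\big\|\int_0^tN^j(y^j-\hat y)\big\|\le Lt\sup_{[0,t]}\|y-\hat y\| .$$
Letting $\hat y$ approach $y$ shows that $\int_0^tN^jy^j\to\int_0^tNy$. The same holds for $M$. These integrals differ from the corresponding sums by at most one step, whose contribution tends to zero. So $y$ solves $\dot y=My$. This solution is unique, and (ii) follows.
\end{proof}

Fix a reference point $\bar\theta\in\R^d$, and let $u_n=\theta_n-\bar\theta$. For a triple $(A,b,C)$, write $\bar b=A\bar\theta+b$. Since the iterates are not yet known to be bounded, we allow them to be rescaled.

\begin{prop}\label{prop-limit}
Let $n_j\to\infty$ and $s_j>0$ be such that $(u_{n_j},x_{n_j},1)/s_j\to(u(0),x(0),\chi)$, with $x$ omitted for TD. Along a subsequence, the iterates started at time $t_{n_j}$ and divided by $s_j$ converge, uniformly on compact intervals, to a solution of
\begin{align}
\text{TD:}\qquad&\dot u=A(t)u+\chi\bar b(t),\label{eq-tdlim}\\
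\text{GTD:}\qquad&\dot x=A(t)u+\chi\bar b(t)-C(t)x,\qquad\dot u=-\eta A(t)^\tr x .\label{eq-gtdlim}
\end{align}
Here $(A,b,C)(\cdot)$ is measurable with values in $\K$, and $\eta=0$ for the two-time-scale algorithms. For those algorithms, in addition,
\begin{equation}\label{eq-slow}
\frac{u_{n_j'}-u_{n_j}}{\eta_{n_j}s_j}\ \to\ -\int_0^TA(t)^\tr x(t)\,dt+\begin{cases}0&\text{for GTDa},\\ x(T)-x(0)&\text{for GTDb}.\end{cases}
\end{equation}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem-linear}(i) to $\{G_n\}$ and $\{D_n\}$. The averages of the limit function $(A,b,C)(\cdot)$ over intervals are limits of window averages, so they lie in $\K$. As $\K$ is closed, the function lies in $\K$ almost everywhere. By Lemma~\ref{lem-tame}(ii), $D(t)=A(t)+C(t)$.

The vector $(u_n,x_n,1)$ obeys a linear recursion with stepsizes $\beta_n$ and tame coefficients. For GTD, the rows that update $u_n$ carry the factor $\eta_n$. So Lemma~\ref{lem-linear}(ii) gives (\ref{eq-tdlim})--(\ref{eq-gtdlim}).

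For (\ref{eq-slow}), let $N_n$ consist of those rows without the factor $\eta_n$. Assumption~\ref{as-step} implies that $\eta_i/\eta_{n_j}\to1$ uniformly over $n_j\le i\le n_j'$, so the last assertion of Lemma~\ref{lem-linear} applies. The limiting integrand is $-A^\tr x$ for GTDa. For GTDb it is $Au+\chi\bar b-(A+C)^\tr x=\dot x-A^\tr x$.
\end{proof}

With $s_j=1$, the proposition says that the algorithms follow linear differential inclusions over $\K$. We will use it through the following compactness argument. Suppose a continuous inequality is satisfied on $[0,T]$ by all the limit solutions. Then the rescaled iterates satisfy it up to an error that vanishes as $n\to\infty$, provided the rescaled initial vectors are bounded. Otherwise a subsequence would converge to a limit solution that violates it.

\subsection{Stability and Error Bounds}

The usual two-time-scale analysis shows that $x_n$ tracks $C^{-1}(A\theta_n+b)$, so that $\theta_n$ performs gradient descent. That reasoning fails here, because $A(t)$ can vary as fast as $x(t)$ does. We use an energy balance for the fast equation instead, together with the convexity of $\K$.

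\begin{thm}\label{thm-main}
Let Assumption~\ref{as-step} hold. On almost every run, the following hold for all initial iterates and all $\bar\theta\in\R^d$:
\begin{itemize}
\item[\rm(i)] If $\K$ is regular, the iterates of two-time-scale GTDa and GTDb are bounded, and
\begin{equation}\label{eq-main}
\limsup_{n\to\infty}\|\theta_n-\bar\theta\|\le\eps(\bar\theta)/\sigma .
\end{equation}
\item[\rm(ii)] If $\K$ is regular, the iterates of single-time-scale GTDa are bounded, and $\limsup_n\|\theta_n-\bar\theta\|\le K\eps(\bar\theta)$, where $K$ depends only on $\K$ and $\eta$.
\item[\rm(iii)] Suppose that for some $\kappa,c>0$, we have $u^\tr Au\le-\kappa\,u^\tr Cu$ and $u^\tr Cu\ge c\|u\|^2$ for all $u$ and all $(A,b,C)\in\K$. Then $\K$ is regular with $\sigma\ge\kappa\sqrt c$, and the TD iterates satisfy $\limsup_n\|\theta_n-\bar\theta\|\le\eps(\bar\theta)/(\kappa\sqrt c)$.
\end{itemize}
In each case, if the equations in $\K$ have a common solution, then $\theta_n$ converges to it.
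\end{thm}

\begin{proof}
Write $\eps=\eps(\bar\theta)$. Let $c>0$ be a lower bound for the eigenvalues of $C$ on $\K$, and $L$ an upper bound for $\|A\|$ and $\|\bar b\|$. For a given $T$, consider the grid $m_0=0$, $m_{k+1}=m_k'$.

\smallskip
\noindent\emph{Part (i), control of the fast iterates.} Let $T$ be large enough that $\exp(-cT)\le\frac14$. In (\ref{eq-gtdlim}) with $\eta=0$, $u$ is constant and
\begin{equation}\label{eq-xbound}
\|x(t)\|\le\exp(-ct)\|x(0)\|+(L/c)(\|u\|+\chi).
\end{equation}
Put $a_k=1+\|u_{m_k}\|$, $X_k=\|x_{m_k}\|$ and $K=\max\{4,4L/c\}$. The compactness argument with scale $a_k+X_k$ gives
\begin{equation}\label{eq-window}
\max_{m_k\le n\le m_{k+1}}\|u_n-u_{m_k}\|=o(a_k+X_k),\qquad X_{k+1}\le\tfrac14X_k+\tfrac14Ka_k+o(a_k+X_k).
\end{equation}
Let $k$ be large. If $X_k>Ka_k$, then $a_{k+1}+X_{k+1}\le\frac45(a_k+X_k)$. This cannot go on forever, since $a_k\ge1$. If $X_k\le Ka_k$, then $X_{k+1}\le(K/2+o(1))a_k\le Ka_{k+1}$. Therefore
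\begin{equation}\label{eq-cone}
X_k\le Ka_k\quad\text{for all large }k .
\end{equation}
Note that $K$ does not depend on $T$.

\smallskip
\noindent\emph{Part (i), drift of the slow iterates.} Fix $r>\eps/\sigma$, and put $\hat\eps=\eps/r<\sigma$. Consider any limit in Proposition~\ref{prop-limit} along grid points with $\|u_{m_k}\|\ge r$, taken with the scale $\|u_{m_k}\|$. Then $\|u\|=1$ and $\chi\le1/r$. By (\ref{eq-cone}) and (\ref{eq-xbound}), $\|x(t)\|$ is bounded by a constant that depends neither on $T$ nor on the limit. The terms $O(1/T)$ below are uniform in the same sense.

Write $\langle\cdot\rangle$ for the average over $[0,T]$. Put $\hat b=\chi\bar b$ and $y=x-\frac12C^{-1}\hat b$. Then $\|\hat b\|_{C^{-1}}\le\hat\eps$. Since $Au=\dot x+Cx-\hat b$ and $\langle x^\tr\dot x\rangle=O(1/T)$,
\begin{equation}\label{eq-energy}
\langle x^\tr Au\rangle=\langle x^\tr Cx-x^\tr\hat b\rangle+O(1/T)\ge\langle y^\tr Cy\rangle-\tfrac14\hat\eps^2+O(1/T).
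\end{equation}
Averaging the fast equation itself gives
$$\langle Cy\rangle=\langle A\rangle u+\tfrac12\langle\hat b\rangle+O(1/T).$$
By the Cauchy--Schwarz inequality, $v^\tr\langle Cy\rangle\le\|v\|_{\langle C\rangle}\langle y^\tr Cy\rangle^{1/2}$ for every $v\in\R^d$. The triple $(\langle A\rangle,\langle b\rangle,\langle C\rangle)$ lies in $\K$ by convexity. Hence, by (\ref{eq-sig}),
$$\langle y^\tr Cy\rangle^{1/2}\ge\|\langle Cy\rangle\|_{\langle C\rangle^{-1}}\ge\sigma-\tfrac12\hat\eps+O(1/T).$$
Substituting this into (\ref{eq-energy}), we obtain
$$\langle x^\tr Au\rangle\ge\sigma(\sigma-\hat\eps)+O(1/T).$$

The extra term for GTDb in (\ref{eq-slow}) is bounded independently of $T$. So we can fix $T$ such that, for both algorithms, the inner product of $u$ with the limit in (\ref{eq-slow}) is at most $-1$. Since $\eta_n\to0$, the compactness argument gives
$$\|u_{m_{k+1}}\|^2\le(1-\eta_{m_k})\|u_{m_k}\|^2\qquad\text{for all large $k$ with }\|u_{m_k}\|\ge r .$$
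The sum of the $\alpha_n$ over the $k$-th window is $(T+o(1))\eta_{m_k}$, so $\sum_k\eta_{m_k}=\infty$. Thus $\|u_{m_k}\|<r$ infinitely often. By (\ref{eq-window}) and (\ref{eq-cone}), a window that starts below $r$ ends below $r+o(1)$. It follows that $\limsup_n\|u_n\|\le r$, and (\ref{eq-main}) follows by letting $r\downarrow\eps/\sigma$. The $x$-iterates are bounded by (\ref{eq-cone}) and (\ref{eq-xbound}).

\smallskip
\noindent\emph{Part (ii).} Take $T=1$, and for $y=(u,x)$ let $|y|^2=\|u\|^2/\eta+\|x\|^2$. First consider (\ref{eq-gtdlim}) with $\chi=0$ and $|y(0)|=1$. Then $\frac{d}{dt}|y|^2=-2x^\tr Cx$, so $|y(t)|\le1$ and $\dot x$ is uniformly bounded.

We claim that $\int_0^1\|x\|^2$ is bounded away from zero over all such solutions. If it tended to zero along a sequence of solutions, then so would $\sup_{t\le1}\|x(t)\|$ and $\sup_{t\le1}\|u(t)-u(0)\|$. Integrating the equation for $x$ would give $\langle A\rangle u(0)\to0$. Since $\K$ is convex and regular, this forces $u(0)\to0$, which contradicts $|y(0)|=1$.

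Hence $|y(1)|\le q|y(0)|$ when $\chi=0$, for some $q<1$ that depends only on $\K$ and $\eta$. On $\K$ we have $\|\bar b\|\le K'\eps$, where $K'=\max_\K\|C\|^{1/2}$. For general $\chi$, variation of constants then gives $|y(1)|\le q|y(0)|+\chi K'\eps$ and $\sup_{t\le1}|y(t)|\le|y(0)|+\chi K'\eps$. By the compactness argument,
$$|y_{m_{k+1}}|\le q|y_{m_k}|+K'\eps+o(1+|y_{m_k}|),$$
with the corresponding bound inside each window. So $\limsup_n|y_n|\le K'\eps\big(1+(1-q)^{-1}\big)$.

\smallskip
\noindent\emph{Part (iii).} We have $\|Au\|_{C^{-1}}\|u\|_C\ge|u^\tr Au|\ge\kappa\|u\|_C^2$, so $\sigma\ge\kappa\sqrt c$. Fix $r>\eps/(\kappa\sqrt c)$, and put $\nu=\sqrt c\,(\kappa\sqrt c-\eps/r)>0$. Whenever $\|u\|\ge\chi r$, a solution of (\ref{eq-tdlim}) satisfies
$$\tfrac12\tfrac{d}{dt}\|u\|^2\le-\|u\|_C\big(\kappa\|u\|_C-\chi\eps\big)\le-\nu\|u\|^2 .$$
So $\|u(t)\|\le\max\{\exp(-\nu t)\|u(0)\|,\chi r\}$. The compactness argument with $T=1$ gives $\limsup_n\|u_n\|\le r$.

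\smallskip
The last assertion of the theorem follows by taking $\bar\theta$ to be the common solution, for which $\eps(\bar\theta)=0$.
\end{proof}

\begin{rem}[About the bound]
The constant in (\ref{eq-main}) cannot be improved, since equality holds when $d=1$ and $\K$ is a single point. Nor can convergence be expected in general. A rule that alternates slowly between two equations with different solutions makes the iterates oscillate.
\end{rem}

\section{Convergence Analyses II: Finite MDPs}\label{sec-II}

We now determine which limit sets occur in a finite MDP. The results of this section are:
\begin{itemize}
\item the attainable equations: Theorem~\ref{thm-attain};
\item convergence when the adaptation settles: Proposition~\ref{prop-settle};
\item the stability criterion: Theorem~\ref{thm-iff};
\item a safeguarded GTD algorithm: Corollary~\ref{cor-safe}.
\end{itemize}

As in \cite{Yu17}, the state space $\St$ is finite and may consist of state-action pairs. The target policy has transition matrix $P$. The diagonal matrix $\Gamma$ holds the discount factors $\gamma(s)\in[0,1]$, and $I-P\Gamma$ is invertible. The reward of a transition $(s,s')$ has conditional mean $r(s,s')$ and bounded conditional variance, given the past. The value function is $v_\pi=(I-P\Gamma)^{-1}r_\pi$, where $r_\pi(s)=\sum_{s'}P_{ss'}r(s,s')$. The matrix $\Phi$ with rows $\phi(s)^\tr$ has full column rank.\footnote{If it does not, work in the span of the feature vectors. The algorithms never change the orthogonal component of their iterates.}

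Let $P^o$ be an irreducible transition matrix with $P^o_{ss'}>0$ whenever $P_{ss'}>0$, and let $q_0>0$. For each $s$, let $\M(s)$ be a nonempty set of distributions $\mu$ on $\St$ with $\mu(s')\ge q_0P^o_{ss'}$ for all $s'$. These are the permitted behaviors at $s$. A fixed behavior policy is the case $\M(s)=\{P^o_{s\,\cdot}\}$.

A \emph{rule} is any choice of $\F_n$-measurable variables $\lambda_n\in[0,1]$ and $\mu_n\in\M(S_n)$, where $\F_n$ may include external randomization. Given $\F_n$, the state $S_{n+1}$ has distribution $\mu_n$. We put $\phi_n=\phi(S_n)$, $\gamma_n=\gamma(S_n)$ and $\rho_n=P_{S_nS_{n+1}}/\mu_n(S_{n+1})$. Then $\E_n[w_{n,j}]=((P\Gamma)^j\one)(S_n)$, where $\one$ is the vector of ones. So Condition~\ref{cond-data} holds with constants that do not depend on the rule.

\subsection{Attainable Bellman Operators}

Let $\iota(s)\in\R^{|\St|}$ be the unit vector of state $s$, and let $\iota_n=\iota(S_n)$. Let $\tilde e_n$ be the trace computed with $\iota_n$ in place of $\phi_n$, so that $e_n=\Phi^\tr\tilde e_n$. With $H_n=(\tilde e_n\iota_n^\tr,\iota_n\iota_n^\tr)$, we have $\E_n[G_n]=\GG(H_n)$ for the linear map
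\begin{equation}\label{eq-G}
\GG(U,\Xi)=\big(\Phi^\tr U(P\Gamma-I)\Phi,\ \ \Phi^\tr Ur_\pi,\ \ \Phi^\tr\Xi\,\Phi\big).
\end{equation}

We single out a simple class of rules. Fix a state $s_*$ and a default behavior in each $\M(s)$. To \emph{idle} means to use $\lambda=0$ and the default behavior. A \emph{plan} consists of a starting state, a length $N\ge1$, and a choice of $(\lambda,\mu)$ for each of its $N$ steps as a function of the states seen since its start. Its first $\lambda$ is zero. A \emph{cyclic rule} is given by a probability distribution on finitely many plans. It repeats the following cycle: idle until the state is $s_*$, draw a plan, idle until the state is the plan's starting state, and execute the plan.

Under a cyclic rule, let $Y_n$ record the state, the current plan and phase, and the path since the plan began. This is a finite Markov chain with one recurrent class, and $H_n$ is a function of $Y_n$. In particular, the traces are bounded. Call the stationary mean of $H_n$ the \emph{mean} of the rule. Let $\HH^*$ be the closure of the set of means of cyclic rules, and let
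$$\K^*=\GG(\HH^*).$$
The set $\HH^*$ depends on neither the features nor the rewards.

\begin{lem}\label{lem-H}
The set $\HH^*$ is compact and convex. For each $(U,\Xi)\in\HH^*$, the diagonal $\xi$ of $\Xi$ is a positive probability vector, and $U$ is invertible. The operator
$$Tv=v+\Xi^{-1}U(r_\pi+P\Gamma v-v)$$
has a substochastic linear part and has $v_\pi$ as its unique fixed point. For $(A,b,C)=\GG(U,\Xi)$,
\begin{equation}\label{eq-pbe}
\|A\theta+b\|_{C^{-1}}=\|\Pi_\xi(T\Phi\theta-\Phi\theta)\|_\Xi\le2\|v_\pi-\Phi\theta\|_\infty ,
\end{equation}
where $\Pi_\xi$ is the $\xi$-weighted projection onto the column space of $\Phi$.
\end{lem}

\begin{proof}
Measure cycles from one draw to the next. For plan $i$, let $\tau_i$ be the expected length of a cycle and $\Sigma_i$ the expected sum of $H_n$ over it. A rule that draws plan $i$ with probability $q_i$ has mean $\sum_iq_i\Sigma_i/\sum_iq_i\tau_i$. These means form the convex hull of the points $\Sigma_i/\tau_i$, so $\HH^*$ is convex.

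For a stationary cyclic rule, $U=\Xi+\E[\lambda_1\gamma_1\rho_0\tilde e_0\iota_1^\tr]$ and $\E[\gamma_1\rho_0\tilde e_0\iota_1^\tr]=UP\Gamma$. Hence, entrywise,
\begin{equation}\label{eq-flow}
\Xi\le U\le\Xi+UP\Gamma,\qquad\xi^\tr\ge q_0\,\xi^\tr P^o .
\end{equation}
These inequalities pass to the closure. The first pair gives $0\le U\le\Xi(I-P\Gamma)^{-1}$, so $\HH^*$ is compact. The last one gives $\xi>0$, because $P^o$ is irreducible.

The linear part of $T$ is $Q=I-\Xi^{-1}U(I-P\Gamma)$. By (\ref{eq-flow}), $Q\ge0$ and $Q\one\le\one$. For the positive vector $w=(I-P\Gamma)^{-1}\one$, we have $Qw=w-\Xi^{-1}U\one\le w-\one$. So $Q$ has spectral radius less than one, and both $I-Q$ and $U$ are invertible. Finally, $Tv-v=(I-Q)(v_\pi-v)$ and $A\theta+b=\Phi^\tr\Xi(T\Phi\theta-\Phi\theta)$, which give (\ref{eq-pbe}).
\end{proof}

\begin{rem}[About the operators $T$]
For each $s$, let $\Lambda_s$ be the diagonal matrix with entries $(U-\Xi)_{ss'}/(UP\Gamma)_{ss'}$, $s'\in\St$, where $0/0=0$. By (\ref{eq-flow}) these entries lie in $[0,1]$, and row $s$ of $\Xi^{-1}U$ equals row $s$ of $(I-P\Gamma\Lambda_s)^{-1}$. Thus $T$ is a generalized Bellman operator of the composite type in \cite[Section 3.4]{Yu17}, with one state-dependent $\lambda$ for each starting state.
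\end{rem}

\begin{thm}\label{thm-attain}
Let Assumption~\ref{as-step} hold.
\begin{itemize}
\item[\rm(i)] Under any rule, $\K\subset\K^*$ almost surely.
\item[\rm(ii)] If a cyclic rule with mean $\bar H$ is followed from some deterministic time on, then $\K=\{\GG(\bar H)\}$ almost surely. Consequently, no smaller closed set than $\K^*$ has property {\rm(i)}.
\end{itemize}
\end{thm}

\begin{proof}
(i) Fix a linear functional $\ell$. Write $\E_n[G_n]=\hat G(S_n,e_n)$, where
$$\hat G(s,e)=\big(e\,\iota(s)^\tr(P\Gamma-I)\Phi,\ e\,r_\pi(s),\ \phi(s)\phi(s)^\tr\big).$$
Define $V_0=0$ and, with $e=\lambda z+\phi(s)$,
$$V_{N+1}(s,z)=\sup_{\lambda\in[0,1],\ \mu\in\M(s)}\Big\{\ell\big(\hat G(s,e)\big)+\sum_{s':\,\mu(s')>0}\mu(s')\,V_N\Big(s',\frac{\gamma(s')P_{ss'}}{\mu(s')}\,e\Big)\Big\}.$$
These functions are finite and convex in $z$. By backward induction, every rule satisfies
$$\textstyle\E_n\big[\sum_{i=n}^{n+N-1}\ell(G_i^{[n]})\big]\le V_N(S_n,0)\le Nh_N,\qquad h_N:=\max_sV_N(s,0)/N .$$

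Conversely, choosing near-maximizers along the finite tree of state paths gives a plan of length $N$ whose expected sum of $\ell(\hat G)$ is at least $Nh_N-1$. Consider the cyclic rule that uses only this plan. Its expected idle time per cycle is bounded independently of $N$, and so is $\hat G$ while it idles. The numbers $h_N$ are bounded, because the traces have bounded first moments. Hence the mean $\bar H$ of this rule satisfies $\ell(\GG(\bar H))\ge h_N-O(1/N)$.

It follows that $\limsup_Nh_N\le\max_{\K^*}\ell$. By Lemma~\ref{lem-block}, $\max_\K\ell\le\max_{\K^*}\ell$ almost surely. This holds simultaneously for a countable dense set of functionals. Since $\K^*$ is compact and convex, $\K\subset\K^*$.

(ii) The Poisson equation of the finite chain $\{Y_n\}$ gives a function $f$ with $H_n-\bar H=f(Y_n)-\E_n[f(Y_{n+1})]$. By Lemma~\ref{lem-negl}, this sequence is negligible, and so is $G_n-\GG(H_n)$.
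\end{proof}

The next result covers $\lambda$-parameters and behavior policies that are learned and that converge, possibly to random limits. No rate of convergence is needed.

\begin{prop}\label{prop-settle}
Let Assumption~\ref{as-step} hold. The following is true on almost every run. Suppose $\lambda_n-\lambda_\infty(S_n)\to0$ and $\mu_n-P_\infty(S_n,\cdot)\to0$ for some function $\lambda_\infty:\St\to[0,1]$ and transition matrix $P_\infty$. Let $\xi$ be the invariant distribution of $P_\infty$, and $\Lambda$ the diagonal matrix of $\lambda_\infty$. Then $\K$ is the single point
$$(A,b,C)=\GG\big(\Xi(I-P\Gamma\Lambda)^{-1},\ \Xi\big).$$
In particular, if $A$ is nonsingular, the GTD iterates $\theta_n$ converge to $-A^{-1}b$.
\end{prop}

\begin{proof}
Put $W_n=e_n\iota_n^\tr$ and $Z_n=\gamma_{n+1}\rho_ne_n\iota_{n+1}^\tr$. Both sequences are tame. By Lemma~\ref{lem-negl}, the sequences $\iota_n-\mu_n$, $\iota_n-\iota_{n+1}$, $W_n-W_{n+1}$, $Z_n-W_nP\Gamma$ and $G_n-\E_n[G_n]$ are almost surely negligible.

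Let $(W,\xi)$ be a limit point of the window averages of $(W_n,\iota_n)$. Then $\xi^\tr\ge q_0\xi^\tr P^o$, so $\xi>0$ and every state is visited infinitely often. Hence $P_\infty\ge q_0P^o$ is irreducible, and $\xi$ is determined by $\xi^\tr=\xi^\tr P_\infty$. Next,
$$W_{n+1}=Z_n\Lambda+\Phi^\tr\iota_{n+1}\iota_{n+1}^\tr+\big(\lambda_{n+1}-\lambda_\infty(S_{n+1})\big)Z_n ,$$
and the window averages of the last term tend to zero. So $W=WP\Gamma\Lambda+\Phi^\tr\Xi$, that is, $W=\Phi^\tr\Xi(I-P\Gamma\Lambda)^{-1}$. The claims follow from (\ref{eq-G}) and Theorem~\ref{thm-main}.
\end{proof}

\subsection{A Necessary and Sufficient Condition for Stability}

By an algorithm we now mean any procedure that computes $\theta_n$ from the history up to time $n$. Call it \emph{consistent} if $\theta_n\to-A^{-1}b$ in probability whenever, from some deterministic time on, one follows a cyclic rule whose triple $(A,b,C)$ has nonsingular $A$. Least-squares TD is consistent. By Theorems~\ref{thm-main} and~\ref{thm-attain}(ii), so are the three GTD algorithms, with stepsizes as in Assumption~\ref{as-step}.

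\begin{lem}\label{lem-switch}
Let $\mathcal R_1,\mathcal R_2,\ldots$ be rules that can be started at any time, and let $\|\theta^{(j)}\|\to\infty$. Suppose an algorithm converges in probability to $\theta^{(j)}$ whenever $\mathcal R_j$ is followed from some deterministic time on. Then there are deterministic times $0=m_1<m_2<\cdots$ such that following $\mathcal R_j$ on $[m_j,m_{j+1})$, for every $j$, gives $\sup_n\|\theta_n\|=\infty$ almost surely.
\end{lem}

\begin{proof}
Given $m_1,\ldots,m_j$, choose $m_{j+1}$ so that $\|\theta_{m_{j+1}-1}-\theta^{(j)}\|\le1$ with probability at least $1-2^{-j}$. Later switches do not affect this event. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{thm}\label{thm-iff}
Fix $P$, $\Gamma$, $\Phi$ and the sets $\M(s)$.
\begin{itemize}
\item[\rm(i)] Suppose $A$ is nonsingular for every $(A,b,C)\in\K^*$, and define $\sigma^*>0$ by (\ref{eq-sig}) with $\K^*$ in place of $\K$. Take any rewards and any rule, and let Assumption~\ref{as-step} hold. Then the three GTD algorithms have almost surely bounded iterates, and the two-time-scale ones satisfy
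$$\limsup_{n\to\infty}\|\theta_n-\bar\theta\|\le2\|v_\pi-\Phi\bar\theta\|_\infty/\sigma^*\qquad\text{for all }\bar\theta,\quad\text{a.s.}$$
If $v_\pi=\Phi\bar\theta$, all three converge to $\bar\theta$ almost surely.
\item[\rm(ii)] Suppose $A$ is singular for some $(A,b,C)\in\K^*$. Then for every $r_\pi$ outside a hyperplane and every consistent algorithm, there is a rule under which $\sup_n\|\theta_n\|=\infty$ almost surely.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) combines Theorem~\ref{thm-attain}(i), Theorem~\ref{thm-main} and (\ref{eq-pbe}).

For (ii), let $(A,b,C)=\GG(U,\Xi)$ be the singular member, and choose $w\ne0$ with $w^\tr A=0$. Since $U$ is invertible, $U^\tr\Phi w\ne0$. So $w^\tr b=(U^\tr\Phi w)^\tr r_\pi$ is nonzero for $r_\pi$ outside a hyperplane. Fix such an $r_\pi$.

The set $\K^*$ also has a nonsingular member. To see this, use $\lambda\equiv1$ and the default behavior, with stepsizes as in Remark~\ref{rem-p}. By Proposition~\ref{prop-settle} and Theorem~\ref{thm-attain}(i), this gives a member whose first component is $A'=-\Phi^\tr\Xi'\Phi$ for a positive diagonal matrix $\Xi'$.

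The polynomial $t\mapsto\det((1-t)A+tA')$ is nonzero at $t=1$, and hence at all small $t>0$. Since $\K^*$ is convex and the triples of cyclic rules are dense in it, there are cyclic rules with nonsingular $A^{(j)}$ and $(A^{(j)},b^{(j)})\to(A,b)$. Their solutions $\theta^{(j)}$ satisfy
$$w^\tr A^{(j)}\theta^{(j)}=-w^\tr b^{(j)}\to-w^\tr b\ne0,\qquad\text{while}\quad w^\tr A^{(j)}\to0 .$$
So $\|\theta^{(j)}\|\to\infty$, and Lemma~\ref{lem-switch} applies.
\end{proof}

With the stepsizes of Remark~\ref{rem-p}, part (i) covers every rule. Thus GTD is stable under arbitrary adaptation on exactly those problems where some consistent algorithm is. In the tabular case, $A=U(P\Gamma-I)$ is always nonsingular by Lemma~\ref{lem-H}, so GTD converges to $v_\pi$ under every rule.

The next example shows that part (i) relies on the structure of GTD. For TD, stability of every attainable mean ODE is not enough.

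\begin{example}\label{ex-td}
Take the states $0,1,2,1',2'$, with $\gamma(0)=0$, with $\gamma=1$ elsewhere, and with zero rewards. Both policies move from $0$ to $1$ or $2$ with equal probability, and from $i'$ to $0$. The target policy moves from $i$ to $i'$. The behavior policy does so with probability $1/64$, and otherwise moves to $0$. Let
$$\phi(0)=(0,0),\quad\phi(1)=(1,0),\quad\phi(2)=(0,1),\quad\phi(1')=(0,8),\quad\phi(2')=(-8,0).$$
The traces are bounded. With $\xi_0$ the stationary probability of state $0$, we have $C=\xi_0I$. The matrix $D_n$ is nonzero only on the transitions $i\to i'$, where it equals $64(1-\lambda_{n+1})\phi(i)\phi(i')^\tr$. By Lemma~\ref{lem-tame}(ii), every attainable matrix has the form
$$A=\xi_0\begin{pmatrix}-1&4a_1\\-4a_2&-1\end{pmatrix},\qquad a_1,a_2\in[0,1],$$
where $a_i$ is the average of $1-\lambda$ at $i'$. All these matrices have eigenvalues with real part $-\xi_0$. By Theorem~\ref{thm-iff}(i), GTD converges to $0$ under every rule.

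Now run TD from $\theta_0\ne0$, with $\beta_0$ so small that $I+\beta_nA_n$ is always invertible. Divide time into windows of length $T=1/\xi_0$. Use $(\lambda(1'),\lambda(2'))=(0,1)$ in a window if the second coordinate of $\theta$ is the larger in magnitude at its start, and use $(1,0)$ otherwise. Within each window, the data agree with those of one of these two fixed rules. By Proposition~\ref{prop-settle} and Lemma~\ref{lem-linear}, the window multiplies $\theta$ by
$$\exp(-1)\begin{pmatrix}1&4\\0&1\end{pmatrix}+o(1)\qquad\text{or}\qquad\exp(-1)\begin{pmatrix}1&0\\-4&1\end{pmatrix}+o(1),$$
respectively. So $\|\theta\|_\infty$ grows by a factor of at least $3\exp(-1)-o(1)$ per window. Since $3\exp(-1)>1$, $\|\theta_n\|\to\infty$ almost surely.
\end{example}

\subsection{A Safeguarded Variant of GTDa}

In case (ii) of Theorem~\ref{thm-iff}, stability under all rules requires giving up consistency. One way is to add the $\lambda=0$ objective to the adaptive one. Such sums of objectives are mentioned in \cite[Section 2.1.1]{Yu17}. Let $A_n^0,b_n^0$ be $A_n,b_n$ with $\phi_n$ in place of $e_n$. Keep the iteration for $x_n$, and let
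\begin{equation}\label{eq-safe}
x^0_{n+1}=x^0_n+\beta_n(A^0_n\theta_n+b^0_n-C_nx^0_n),\qquad\theta_{n+1}=\theta_n-\alpha_n\big(A_n^\tr x_n+(A_n^0)^\tr x_n^0\big).
\end{equation}
The cost per step is still linear in $d$.

\begin{cor}\label{cor-safe}
Let the behavior policy be fixed, with invariant distribution $\xi$, and suppose $A^0=\Phi^\tr\Xi(P\Gamma-I)\Phi$ is nonsingular. Put $C=\Phi^\tr\Xi\,\Phi$ and $\sigma_0=\min_{\|u\|=1}\|A^0u\|_{C^{-1}}$. Under any rule for $\lambda$, with two-time-scale stepsizes satisfying Assumption~\ref{as-step}, the iterates (\ref{eq-safe}) satisfy
$$\limsup_{n\to\infty}\|\theta_n-\bar\theta\|\le2\sqrt2\,\|v_\pi-\Phi\bar\theta\|_\infty/\sigma_0\qquad\text{for all }\bar\theta,\quad\text{a.s.}$$
\end{cor}

\begin{proof}
This is GTDa with $A_n$ stacked on $A_n^0$, with $b_n$ stacked on $b_n^0$, and with the block diagonal matrix formed from two copies of $C_n$. The proof of Theorem~\ref{thm-main}(i) for GTDa uses only tameness, the positive definiteness of $C$ on the limit set, and $\sigma>0$. It does not need $A$ to be square. For the stacked limit set, $\sigma\ge\sigma_0$ by Proposition~\ref{prop-settle}. Each of the two blocks of the residual is bounded by (\ref{eq-pbe}).
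\end{proof}

\section{Convergence Analyses III: The Safe Range of $\lambda$}\label{sec-III}

The criterion of Theorem~\ref{thm-iff} depends on the model and the features. We now ask which restriction on the values of $\lambda$ guarantees stability without that knowledge. The answer, Theorem~\ref{thm-range}, is the same for TD and GTD.

We return to the general data of Section~\ref{sec-prel}. Suppose that for some $\hat\gamma\in(0,1)$ and $0\le\lambda_-\le\lambda_+\le1$,
\begin{equation}\label{eq-class}
\E_n[(\gamma_{n+1}\rho_n)^2]\le\hat\gamma^2,\qquad\lambda_n\in[\lambda_-,\lambda_+]\qquad\text{for all }n .
\end{equation}
For on-policy learning with a constant discount factor $\gamma$, we can take $\hat\gamma=\gamma$. Under (\ref{eq-class}), $\E[w_{n,j}^2]\le\hat\gamma^{2j}$, so the moment bound in Assumption~\ref{as-step} holds with $p=2$. The relevant condition is
\begin{equation}\label{eq-arc}
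\arccos(\hat\gamma\lambda_-)-\arccos(\hat\gamma\lambda_+)<2\arccos\hat\gamma .
\end{equation}

\begin{thm}\label{thm-range}
Let the stepsizes be as in Assumption~\ref{as-step} with $p=2$.
\begin{itemize}
\item[\rm(i)] If (\ref{eq-arc}) holds, there is $\kappa>0$, depending only on $(\hat\gamma,\lambda_-,\lambda_+)$, such that for all data satisfying (\ref{eq-class}), almost surely,
$$u^\tr Au\le-\kappa\,u^\tr Cu\qquad\text{for all }u\in\R^d,\ (A,b,C)\in\K .$$
Hence, on the runs where the eigenvalues of $C$ on $\K$ are at least some $c>0$, the iterates of TD and of the three GTD algorithms are bounded. TD and two-time-scale GTD then satisfy $\limsup_n\|\theta_n-\bar\theta\|\le\eps(\bar\theta)/(\kappa\sqrt c)$ for all $\bar\theta$.
\item[\rm(ii)] If (\ref{eq-arc}) holds with the inequality strictly reversed, there is a finite deterministic on-policy problem, with discount factor $\hat\gamma$ and one feature, that has the following property. For each of these four algorithms, some rule with values in $[\lambda_-,\lambda_+]$ gives $\sup_n|\theta_n|=\infty$.
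\end{itemize}
\end{thm}

In a finite MDP, the constant $c$ in part (i) always exists and $\eps(\bar\theta)\le2\|v_\pi-\Phi\bar\theta\|_\infty$, by Theorem~\ref{thm-attain} and Lemma~\ref{lem-H}. Three cases of (\ref{eq-arc}) have a simple form:
\begin{itemize}
\item for the range $[0,1]$, it reads $\hat\gamma<\sqrt3/2$;
\item for the range $[\lambda_-,1]$, it reads $\lambda_->4\hat\gamma^2-3$;
\item for the range $[0,\lambda_+]$, it reads $\lambda_+<2\sqrt{1-\hat\gamma^2}$.
\end{itemize}

\subsection{A Quadratic Form}

Both parts of the proof use one quadratic form. Put $\omega=\arccos\hat\gamma\in(0,\pi/2)$ and $\nu=\arccos(\hat\gamma\lambda)\in[\omega,\pi/2]$. For $\psi\in(0,\pi)$, let $k=\sin^2(\psi/2)\in(0,1)$ and
$$Q_{\nu,\psi}(f,g)=(f-g\cos\nu)(f-g\cos\omega)-k(f^2-g^2).$$
Its matrix has diagonal entries $1-k$ and $k+\cos\nu\cos\omega$, and off-diagonal entry $-\frac12(\cos\nu+\cos\omega)$. Four times its determinant is
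\begin{align}
\Delta(\nu,\psi)&=1-\cos^2\psi-\cos^2\nu-\cos^2\omega+2\cos\psi\cos\nu\cos\omega\notag\\
&=\big(\cos(\nu-\omega)-\cos\psi\big)\big(\cos\psi-\cos(\nu+\omega)\big).\label{eq-det}
\end{align}
So $Q_{\nu,\psi}$ is positive definite exactly when $|\psi-\nu|<\omega$. Let $\nu_\pm=\arccos(\hat\gamma\lambda_\pm)$, so that $\nu_+\le\nu_-$. Condition (\ref{eq-arc}) says that a single $\psi$ works for every $\nu\in[\nu_+,\nu_-]$.

\subsection{Proof of Stability}

\begin{proof}[Proof of Theorem~\ref{thm-range}(i)]
Take $\psi=(\nu_++\nu_-)/2$, and let $\kappa=\frac1{16}\min_{\nu\in[\nu_+,\nu_-]}\Delta(\nu,\psi)>0$. The matrix of $Q_{\nu,\psi}$ has trace at most $2$, so its smallest eigenvalue is at least $\Delta/8$. Also $(f-g\cos\nu)^2\le2(f^2+g^2)$. With $g=z/\hat\gamma$, we obtain for all real $f,z$ and all $\lambda\in[\lambda_-,\lambda_+]$,
\begin{equation}\label{eq-storage}
(f-\lambda z)(f-z)\ge k\big(f^2-z^2/\hat\gamma^2\big)+\kappa(f-\lambda z)^2 .
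\end{equation}

Fix $u\in\R^d$, $n$ and $N$. For $i\ge n$, put
$$v_i=u^\tr\phi_i,\qquad f_i=u^\tr e_i^{[n]},\qquad z_n=0,\qquad z_{i+1}=\gamma_{i+1}\rho_if_i .$$
Then $v_i=f_i-\lambda_iz_i$ and $u^\tr A_i^{[n]}u=z_{i+1}v_{i+1}-\rho_if_iv_i$. All sums below run over $n\le i<n+N$. Since $\E_i[\rho_i]=1$,
$$\textstyle\E_n\big[\sum_iu^\tr A_i^{[n]}u\big]=-\E_n\big[\sum_iv_i(f_i-z_i)\big]+\E_n[z_{n+N}v_{n+N}].$$
By Condition~\ref{cond-data}, the last term is at most a constant $K$ that does not depend on $n$ or $N$. By (\ref{eq-class}), $\E_i[z_{i+1}^2]\le\hat\gamma^2f_i^2$. Together with $z_n=0$, this gives $\E_n\big[\sum_i(f_i^2-z_i^2/\hat\gamma^2)\big]\ge0$. Summing (\ref{eq-storage}) therefore yields
$$\textstyle\E_n\big[\sum_i\big(u^\tr A_i^{[n]}u+\kappa\,u^\tr C_iu\big)\big]\le K .$$
By Lemma~\ref{lem-block} with $h_N=K/N$, almost surely $u^\tr Au+\kappa\,u^\tr Cu\le0$ on $\K$. This holds simultaneously for all rational $u$, and hence for all $u$. The remaining assertions follow from Theorem~\ref{thm-main}.
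\end{proof}

\subsection{Proof of Sharpness}

The construction lets the trace grow geometrically under $\lambda_+$ and then decay geometrically under $\lambda_-$.

\begin{proof}[Proof of Theorem~\ref{thm-range}(ii)]
Write $\gamma=\hat\gamma$. By hypothesis, $\psi_+:=\nu_++\omega$ is smaller than $\psi_-:=\nu_--\omega$. So the numbers $k_\pm=\sin^2(\psi_\pm/2)$ satisfy $k_+<k_-$. By (\ref{eq-det}), the forms $Q_{\nu_+,\psi_+}$ and $Q_{\nu_-,\psi_-}$ are degenerate. A degenerate form $Q_{\nu,\psi}$ vanishes when $f/g=(\cos\nu+\cos\omega)/(2-2k)$. For our two forms, this ratio is, respectively,
$$a_+=\frac{\cos((\nu_+-\omega)/2)}{\cos((\nu_++\omega)/2)}>1,\qquad a_-=\frac{\cos((\nu_-+\omega)/2)}{\cos((\nu_--\omega)/2)}\in(0,1).$$

Let $P=P^o$ be the deterministic cycle $-N\to-N+1\to\cdots\to N\to-N$, and write $s^-$ for the predecessor of $s$. Define
$$\big(f(s),\lambda^*(s)\big)=\begin{cases}(a_+^s,\ \lambda_+)&\text{if }s\le0,\\(a_-^s,\ \lambda_-)&\text{if }s>0,\end{cases}\qquad\phi(s)=f(s)-\gamma\lambda^*(s)f(s^-).$$
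For a state-dependent $\lambda$, let $U(\lambda)=\Xi(I-\gamma P\Lambda)^{-1}$, where $\Xi=I/(2N+1)$. Let $A(\lambda)$ and $b(\lambda)$ be the scalars given by Proposition~\ref{prop-settle}. The definition of $\phi$ says that $\Phi^\tr U(\lambda^*)=f^\tr/(2N+1)$. Therefore
$$-(2N+1)A(\lambda^*)=f^\tr(I-\gamma P)\Phi=\sum_s\big(f(s)-\gamma\lambda^*(s)f(s^-)\big)\big(f(s)-\gamma f(s^-)\big).$$
By the choice of $a_\pm$, the term for $s$ equals $k_+(f(s)^2-f(s^-)^2)$ if $-N<s\le0$, and $k_-(f(s)^2-f(s^-)^2)$ if $s>0$. The term for $s=-N$ tends to zero as $N\to\infty$. The sum thus telescopes to
$$k_+(1-a_+^{-2N})-k_-(1-a_-^{2N})+o(1),$$
which is negative for large $N$. Fix such an $N$. Then $A(\lambda^*)>0$, and in particular $\Phi\ne0$.

Let $\lambda^t=(1-t)\lambda^*+t\lambda_+$ for $t\in[0,1]$. These functions take values in $[\lambda_-,\lambda_+]$. Part (i), applied to the one-point range $\{\lambda_+\}$, gives $A(\lambda^1)<0$. Let $t_0\in(0,1)$ be the largest zero of the continuous function $t\mapsto A(\lambda^t)$. Choose the deterministic rewards $r_\pi=U(\lambda^{t_0})^\tr\Phi\ne0$. Then $b(\lambda^{t_0})=\|r_\pi\|^2>0$, so
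$$\theta^t:=-b(\lambda^t)/A(\lambda^t)\to+\infty\qquad\text{as }t\downarrow t_0 .$$
For $t>t_0$ we have $A(\lambda^t)<0$. By Proposition~\ref{prop-settle} and Theorem~\ref{thm-main}, each of the four algorithms converges to $\theta^t$ whenever $\lambda^t$ is used from some time on. Lemma~\ref{lem-switch} completes the proof.
\end{proof}

\section{Discussion}\label{sec-disc}

We have shown that ergodicity of the state-trace process is not needed for the analysis of TD and GTD. Under an arbitrary rule, the single projected Bellman equation of the usual theory is replaced by a convex set of such equations. GTD tolerates arbitrary switching within this set as long as the set contains no singular equation, and no consistent algorithm can do better. Condition (\ref{eq-arc}) describes the ranges of $\lambda$ that exclude singular equations for all features.

Several questions remain. We have not decided the case of equality in (\ref{eq-arc}). For unbounded traces we assumed $p$-th power summable stepsizes, so we have not addressed the other question in \cite[Section 6]{Yu17}, whether square-summability suffices. We also have no efficient test for the criterion of Theorem~\ref{thm-iff}, although the linear inequalities (\ref{eq-flow}) give an explicit outer bound for $\HH^*$. Finally, constant stepsizes and the mirror-descent algorithms of \cite{Yu17} are not covered by our analysis.

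\end{document}
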